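# Minimax sparsity estimation from noisy projections via sparsified Gaussian matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the sparsity degree of a signal can be estimated from $m$ noisy projections taken with a $\gamma$-sparsified Gaussian matrix. We assume that the sparsity lies in $[K,2K]$, that the non-zero magnitudes lie in $[\lambda,D\lambda]$ with $1<D\le\infty$, and that $m\le K^{2-\delta}$ for a fixed $\delta>0$. The estimator knows the model parameters but not the matrix.

If $\gamma K$ and the signal-to-noise ratio (SNR) are fixed, the minimax mean relative error is $m^{-\alpha+o(1)}$, where $\alpha<1/2$ is an explicit ratio of elliptic integrals. For $D=\infty$,
$$\alpha=\frac1\pi\arccos\frac{\gamma K}{\gamma K+\mathrm{SNR}}.$$
At fixed SNR, the best choice of $\gamma$ gives an error of exact order $\sqrt{\log m/(m\log\log m)}$ and requires $\gamma K=\Theta(\log\log m/\log m)$. If the SNR varies but stays bounded away from zero, the noise-free order $m^{-1/2}$ is attainable if and only if $\mathrm{SNR}=\Omega(\log m/\log\log m)$. Finally, at fixed SNR, knowing the matrix does not improve these rates when the signal length is $n\ge K^{3+\delta}$ and $m=o(K\log n)$.

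**Keywords:** Sparsity estimation, Compressed sensing, Sparse random matrices, Minimax lower bounds, Gaussian mixture models, Harmonic measure

## 1 Introduction

The number of measurements that a compressed sensing system needs depends on the sparsity degree $k$ of the signal, which is often unknown. Sparse sensing matrices offer a way to estimate $k$ before reconstruction. If each matrix entry is non-zero with probability $\gamma$, a row misses the support of the signal with probability $(1-\gamma)^k$. Without noise, one can count the null measurements. For $\gamma k=\Theta(1)$, this gives a relative error of order $m^{-1/2}$ from $m$ measurements.

Noise hides the null measurements. Ravazzi, Fosson, Bianchi and Magli [1] proposed to recover their proportion by fitting a two-component Gaussian mixture. They bounded the error of this model and singled out $\gamma k=\Theta(1)$ as the best regime. They also expected their estimator to be biased, and they left its error unanalyzed. In this paper we find how far any estimator can go in their measurement model, with any choice of $\gamma$.

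### 1.1 Related work

Support recovery with $\gamma$-sparsified matrices is studied in [2]. Counting null measurements was proposed in [3] and proved consistent in [1]. The recent preprint [4] fits a mixture to the row energies of sparse binary measurements by composite likelihood. We know of no minimax rate for the noisy model of [1].

Other guarantees concern different settings. Lopes [5] estimates norm ratios that serve as proxies for $k$, using stable random projections. Agarwal, Flodin and Mazumdar [6] treat deterministic, noise-free linear measurements. Carpentier and Verzelen [7] find separation rates for sparsity testing with dense Gaussian designs. Chen, De and Servedio [8] test approximate $k$-sparsity, for fixed $k$, from cumulants of non-Gaussian projections.

Our methods have several precedents:

- Empirical characteristic functions are used to estimate null proportions in Gaussian mixtures in [9].
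- The duality between linear estimators and two-point lower bounds is developed in [10, 11], and [11] evaluates such bounds by complex analysis. These results concern convex classes of mixtures. Our class is not convex, because its mixing laws are laws of sums of independent variables.
- The harmonic measure that gives our exponent for $D=\infty$ also governs the deterministic extrapolation of completely monotone functions [12].
- We build rational functions by discretizing an equilibrium measure, a classical approach to Zolotarev's problem [13].
- Comparing a regression model with one whose responses are independent of the design is done in [7, 8, 14].

### 1.2 Our contribution

All results are for the signal class and the asymptotic regime of Section 3.

First, for fixed $\gamma K$ and SNR, we give an explicit consistent estimator and prove that its error exponent is optimal (Theorem 1). Like the method of [1], it does not use the matrix. It needs only an upper bound on the noise variance.

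Second, we optimize over all densities $\gamma\in(0,1]$ and obtain the minimax error up to constants, for SNR between a positive constant and $\log m/\log\log m$ (Theorem 2). At fixed SNR, every fixed value of $\gamma K$ loses a power of $m$.

Third, we extend the lower bounds to estimators that know the matrix, provided that $n\ge K^{3+\delta}$ and $(1+\mathrm{SNR})^{4/3}m=o(K\log n)$ (Theorem 3).

### 1.3 Outline of the paper

Section 2 fixes the notation and the measurement model, and Section 3 formulates the problem. Section 4 treats a fixed density and Section 5 the optimal one. Section 6 discusses knowledge of the matrix and the scope of the results. Section 7 concludes, and the Appendix contains the proofs.

## 2 Preliminaries

### 2.1 Notation

We write $\phi_w(y)=(2\pi w)^{-1/2}e^{-y^2/(2w)}$. This is analytic in $w$ for $\operatorname{Re}w>0$. Logarithms are natural. The positive constants $c,C$ depend only on parameters declared fixed, and may change from line to line.

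The Hellinger distance is $H(f,g)=\|\sqrt f-\sqrt g\|_2$. It dominates the total variation distance and cannot increase under a Markov kernel. Its square is subadditive over products and is at most the Kullback–Leibler divergence.

We use two published estimates.

**Poisson approximation** [15, Theorem 1]. The divergence of $\mathrm{Bin}(j,\gamma)$ from $\mathrm{Poi}(j\gamma)$ is at most $\gamma^2/(1-\gamma)$. Hence
$$H^2(\mathrm{Bin}(j,\gamma),\mathrm{Poi}(j\gamma))\le2\gamma^2\qquad(\gamma\le1/2).\tag{1}$$

**Time and band limiting** [16]. Let $\nu(s)$ be the largest eigenvalue of the kernel $\sin(s(t-t'))/(\pi(t-t'))$ on $[-1,1]$. Then
$$1-\nu(s)\sim4\sqrt{\pi s}\,e^{-2s}\qquad(s\to\infty).\tag{2}$$

### 2.2 Sparsified Gaussian projections

As in [1], we observe $y=Ax+\eta\in\mathbb R^m$, where $x\in\mathbb R^n$. The entries of $A$ are independent. Each is $\mathcal N(0,1/\gamma)$ with probability $\gamma$ and zero otherwise. The noise is white Gaussian and independent of $A$, and we normalize its variance to one.

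Put $v_j=x_j^2/\gamma$. The measurements are independent, with density
$$f_x=\mathbb E\,\phi_{1+V},\qquad V=\sum_{j\in\operatorname{supp}(x)}B_jv_j,\tag{3}$$
where the $B_j$ are independent Bernoulli variables of mean $\gamma$. Consequently, for $u\ge0$,
$$\Phi(u):=\mathbb E\cos(\sqrt{2u}\,y_1)=e^{-u}\prod_{j\in\operatorname{supp}(x)}(1-\gamma+\gamma e^{-uv_j}).\tag{4}$$

## 3 Minimax sparsity estimation: mathematical formulation

Consider the class
$$\mathcal X=\{x\in\mathbb R^n:\ K\le\|x\|_0\le2K,\ \ \lambda\le|x_j|\le D\lambda\ \text{ for }j\in\operatorname{supp}(x)\}.$$
Following [1], the density parameter is $\psi=\gamma K$ and the SNR is $\rho=\lambda^2K$. A row that meets the support exactly once gives a measurement with variance in $[a,b]$, where
$$a=1+\rho/\psi,\qquad b=1+D^2\rho/\psi.$$

**Standing assumptions.** The numbers $D\in(1,\infty]$ and $\delta\in(0,1)$ are fixed, and
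$$m,K\to\infty,\qquad m\le K^{2-\delta},\qquad n\ge2K.\tag{5}$$
Some restriction on $m$ is natural, since a relative error much below $1/K$ determines $k$ exactly.

With $k=\|x\|_0$, the minimax mean relative error (MRE) is
$$\mathcal R=\inf_{\hat k}\sup_{x\in\mathcal X}\mathbb E\,\frac{|\hat k(y)-k|}{k}.$$
Estimators may depend on $\gamma,K,\lambda,D$. We write $\mathcal R_A$ for the same quantity when they may also depend on $A$, so $\mathcal R_A\le\mathcal R$.

Call $x^0,x^1\in\mathcal X$ a *hard pair with gap* $d$ if

- $\|x^1\|_0-\|x^0\|_0=d$;
- $\sqrt m\,H(f_{x^0},f_{x^1})\le3/4$;
- each signal has at least $K/2$ entries of its largest magnitude.

The last condition is needed only for Theorem 3. The laws of $y$ under a hard pair are within $3/4$ in total variation. The mean absolute errors of any estimator at $x^0$ and $x^1$ therefore add up to at least $d/4$, which gives Le Cam's bound
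$$\mathcal R\ge d/(16K).\tag{6}$$

## 4 Method: fixed density

For $1<a<b\le\infty$, define
$$q(t)=\big|(a^2-t^2)(1-t^2/b^2)\big|^{-1/2},\qquad\omega(a,b)=\frac{\int_0^1q(t)\,dt}{\int_0^aq(t)\,dt}.\tag{7}$$
The number $\omega(a,b)\in(0,1)$ is the harmonic measure of the slit $[a,b]$ in the right half-plane, seen from the noise variance $1$.

**Theorem 1** *Assume (5), and fix $\psi,\rho>0$. Then*
$$\mathcal R=m^{-\alpha+o(1)},\qquad\alpha=\frac{1-\omega(a,b)}2.$$
*For $D=\infty$, this is $\alpha=\frac1\pi\arccos\frac{\psi}{\psi+\rho}$.*

*Algorithm 1 has MRE at most $C(\log m)^5m^{-\alpha}$ on $\mathcal X$. The same bound holds if the true noise variance is an unknown number in $[0,1]$.*

**Remark 1** Take $\psi=1$, an SNR of 0 dB, and $D=\infty$. The best possible error is then $m^{-1/3+o(1)}$. One could instead use (4) at a single frequency. Balancing the bias $e^{-(a-1)u}$ with the fluctuation $e^u/\sqrt m$ gives only $m^{-1/4}$ in this example.

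### 4.1 The estimator

By (4), $\log\Phi(u)$ is approximately the sum of a linear term, the constant $k\log(1-\gamma)$, and exponentials with rates $v_j$. The following filter keeps the constant, removes the linear term, and attenuates the exponentials.

**Proposition 1** *Fix $1<a<b\le\infty$ and let $\omega=\omega(a,b)$. For every $L\ge2$, there is a real $h\in L^2(0,\infty)$ whose Laplace transform $F$ satisfies*
$$F(1)=1,\quad F'(1)=0,\quad\|h\|_2\le CLe^{L\omega},\quad\sup_{[a,b]}|F|\le CL^5e^{-L(1-\omega)}.$$

The function $F$ is given explicitly in (9).

---

**Algorithm 1**

**Require:** measurements $y$, and parameters $\gamma,K,a,b$

1. Take $h$ from Proposition 1 with $L=\frac12\log m$.
2. Set $\tilde\Phi(u)=\max\big\{\frac1m\sum_{i}\cos(\sqrt{2u}\,y_i),\ (1-\gamma)^{2K}e^{-u}\big\}$.
3. Return $\displaystyle\hat k=\frac1{\log(1-\gamma)}\int_0^\infty h(u)e^{-u}\log\tilde\Phi(u)\,du$.

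---

### 4.2 The lower bound

We approximate the noise density $\phi_1$ by a signed combination of Gaussians with variances in $[a,b]$. Its positive and negative parts prescribe the amplitudes of two signals. In the next statement, $\psi$ and $\rho$ may vary with $m$, as they will in Section 5.

**Proposition 2** *Assume (5) and $D<\infty$, and fix an integer $r\ge1$. Put*
$$W=1+r(b-1),\qquad\zeta(w)=\frac{w(W-1)}{W-w},\qquad a'=\zeta(a),$$
*with $\zeta(W)=\infty$. Choose a finite $b'\in(a',\zeta(b)]$. Suppose that $b'/a'$ is fixed, that $a'$ is bounded away from $1$, and that*
$$\Gamma:=\psi a'\sqrt W(1+r/\psi)^{r/2}\le(\log m)^5.$$
*Then, for large $m$, there is a hard pair with gap at least*
$$cK\,m^{-(1-\omega(a',b'))/2}(\log m)^{-7}.$$

## 5 Method: optimal density

A sparser matrix separates the two kinds of measurements better, but fewer of its rows meet the support. The best compromise is described by
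$$\tau_m=\log m/\log\log m.$$

**Theorem 2** *Assume (5). Let $\rho\ge\rho_0$ for a fixed $\rho_0>0$, where $\rho$ may depend on $m$.*

*a) If $\psi=\min\{1,\rho/(300\tau_m)\}$, then $\mathcal R=O((m\psi)^{-1/2})$.*

*b) If $\rho\le\tau_m$, then*
$$\inf_{0<\gamma\le1}\mathcal R=\Theta\left(\sqrt{\frac{\log m}{\rho\,m\log\log m}}\right),$$
*and any choice of $\gamma$ attaining this order has $\psi=\Theta(\rho/\tau_m)$.*

**Corollary 1** *Assume (5) and $\rho\ge\rho_0$. Some choice of $\gamma$ gives $\mathcal R=O(m^{-1/2})$ if and only if $\rho=\Omega(\log m/\log\log m)$.*

**Remark 2** The estimator in part a) uses the known noise variance. It replaces the indicator of $\{y_i=0\}$ by a function that equals one on an interval containing almost all the noise, and that has no low frequencies. Such a function has almost zero mean under every wide Gaussian. By (2), its spectral gap can have width of order $\sqrt{\log\log m}$ at negligible cost in variance. This produces the factor $\log\log m$.

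## 6 Results and discussion

### 6.1 Estimators that know the matrix

**Theorem 3** *Suppose, in addition to (5), that*
$$n\ge K^{3+\delta},\qquad(1+\rho)^{4/3}m=o(K\log n).$$
*Then Theorems 1 and 2 hold with $\mathcal R_A$ in place of $\mathcal R$.*

At fixed SNR, this includes the regime $m=\Theta(K)$ considered in [1].

**Remark 3** The scale $K\log n$ cannot be increased. Fix $\psi$ and $\rho$. Given $A_{ij}\ne0$, the mean of $\cos y_i$ is $\Phi(1/2)\ge c$ if $x_j=0$. It is at most $\Phi(1/2)e^{-(a-1)/2}/(1-\gamma)$ otherwise. For $m\ge CK\log n$, Chernoff and Hoeffding bounds show that the corresponding empirical means identify the whole support with probability $1-O(1/n)$.

### 6.2 Values of the exponent

The table evaluates the exponent of Theorem 1 for $D=\infty$. These are values of the formula, not simulation results.

| SNR | $\psi=1/10$ | $\psi=1/3$ | $\psi=1$ | $\psi=3$ |
|---|---|---|---|---|
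| −10 dB | 0.333 | 0.221 | 0.137 | 0.081 |
| 0 dB | 0.471 | 0.420 | 0.333 | 0.230 |
| 10 dB | 0.497 | 0.490 | 0.471 | 0.426 |

The experiments in [1, Section 6.2] use non-zero entries of equal magnitude. As $D\downarrow1$, the exponent tends to $1/2$, but slowly, because the denominator in (7) diverges only logarithmically. For $\psi=\rho=1$, a spread of 10% in the magnitudes already gives $\alpha\approx0.38$.

### 6.3 Scope of the lower bounds

The lower bounds are specific to Gaussian non-zero matrix entries. Suppose that these entries, before scaling by $\gamma^{-1/2}$, have a unit-variance law whose characteristic function has compact support. For fixed $\psi$ and $\rho$, the analogue of (4) then equals $e^{-u}(1-\gamma)^k$ at a sufficiently large fixed $u$, and the order $m^{-1/2}$ is attainable.

## 7 Conclusions

For the class $\mathcal X$ and the regime (5), we have found the exact error exponent of sparsity estimation from noisy sparsified Gaussian projections at fixed density and SNR. We have also found the order of the optimal density and of its error, and the SNR needed to match the noise-free rate. Two questions remain open: the leading constant in Theorem 2, and the value of knowing the matrix when $n$ is at most cubic in $K$.

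## Appendix

### Proofs of results in Section 4

With $q$ as in (7), put $I=\int_0^aq$. Let $\mu=\mu_{a,b}$ be the measure on $[a,b]$ with density $q/(\pi I)$. Its total mass depends only on $b/a$ and is finite when $b<\infty$. Define
$$G(t,w)=\log\left|\frac{t+w}{t-w}\right|,\qquad U(w)=\int G(t,w)\,d\mu(t).$$
For $w>0$, the function $G(\cdot,w)$ is positive, increases on $(0,w)$, and decreases on $(w,\infty)$.

**Lemma 1** *We have $U(1)=\omega(a,b)$, and $U=1$ on $[a,b]$.*

*Proof* In the right half-plane slit along $[a,\infty)$, $U$ is the real part of $\int\log\frac{t+w}{t-w}\,d\mu(t)$. The derivative of this analytic function is
$$\int\frac{2t}{t^2-w^2}\,d\mu(t)=\frac1{I\sqrt{(a^2-w^2)(1-w^2/b^2)}}.\tag{8}$$
For $0<w<a$, the substitution $s=t^2$ reduces (8) to an elementary integral, and analytic continuation gives the other values. Since $U(0)=0$, we obtain $U(1)=\omega(a,b)$ and $U(a)=1$.

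The boundary values of (8) on $(a,b)$ are purely imaginary. Also, $U$ is continuous, because the density of $\mu$ is locally in $L^{3/2}$. Hence $U$ is constant on $[a,b]$. □

#### Proof of Proposition 1

Starting from $a$, cut $[a,b]$ into cells of $\mu$-mass $1/L$. A last cell may be lighter. Let $t_1<t_2<\cdots$ be the interior cut points, and put
$$\Pi(w)=\prod_l\frac{t_l-w}{t_l+w}.$$
For $b=\infty$, we have $t_l=a\cosh(\pi^2l/(2L))$, so the product converges. In all cases, $\Pi$ is analytic and $|\Pi|\le1$ in the right half-plane.

Each $t_l$ is the right endpoint of a full cell. Both $G(t,1)$ and $2t/(t^2-1)$ decrease on $[a,b]$, so Lemma 1 and (8) give
$$\Pi(1)\ge e^{-L\omega},\qquad|\Pi'(1)/\Pi(1)|\le LU'(1)\le CL.$$

Now let $w$ lie in a cell $\Delta$. Assign to every other cell its endpoint nearer to $w$. These endpoints are distinct cut points, so
$$-\log|\Pi(w)|\ge L-L\int_\Delta G(t,w)\,d\mu(t).$$

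To bound the last term, use the variable $s=\log t$. Then $e^{G/4}-1$ is a translate of $\coth^{1/4}(|s|/2)-1$, which lies in $L^1\cap L^3$. The density of $\mu$ in this variable lies in $L^\infty+L^{3/2}$. By Hölder's inequality, $\int(e^{G/4}-1)\,d\mu\le C$ uniformly in $w$.

Since $G\le4\log L+4e^{G/4}/L$, it follows that $L\int_\Delta G\,d\mu\le4\log L+C$. Thus $|\Pi|\le CL^4e^{-L}$ on $[a,b]$.

Define
$$F(w)=\frac{\Pi(w)}{\Pi(1)}\,\frac2{w+1}\left(1+\theta\,\frac{w-1}{w+1}\right),\qquad\theta=1-\frac{2\Pi'(1)}{\Pi(1)}.\tag{9}$$
Then $F(1)=1$ and $F'(1)=0$, and the claimed bound on $[a,b]$ holds. Moreover, $|F(w)|\le CLe^{L\omega}/|w+1|$ in the right half-plane. By the Paley–Wiener theorem, $F$ is the Laplace transform of a function $h$ with $\|h\|_2\le CLe^{L\omega}$. This function is real because $F$ is real on the positive axis. □

**Lemma 2** *In the notation of Proposition 2, let $\omega'=\omega(a',b')$. Let $N\ge1$ be an integer and put $L=N/\mu_{a',b'}([a',b'])$. There are $w_0,\dots,w_N\in[a,b]$ and real numbers $c_l$ with $\sum_lc_l=1$ such that*
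$$|c_l|\le M:=2\,\frac{a'+1}{a'-1}\,e^{L(1-\omega')}$$
*and, pointwise on $\mathbb R$,*
$$\Big|\phi_1-\sum_lc_l\phi_{w_l}\Big|\le3a'\sqrt W\,e^{-L\omega'}\phi_W.$$

*Proof* Choose $a'=t_0<\dots<t_N=b'$ so that each cell has $\mu_{a',b'}$-mass $1/L$. Put
$$w_l=\zeta^{-1}(t_l),\qquad\Pi(z)=\prod_{l=0}^N\frac{t_l-z}{t_l+z}.$$
Comparing each cell with its left endpoint gives $0<\Pi(1)\le e^{-L\omega'}$.

For fixed $l$, assign to each $t_j\ne t_l$ the adjacent cell in the direction of $t_l$. Every cell is used once, so Lemma 1 gives $\sum_{j\ne l}G(t_j,t_l)\le L$. Equivalently,
$$|\Pi'(t_l)|\ge e^{-L}/(2t_l).$$

The rational function
$$T(z)=\frac{(1+a')\Pi(1)}{(z-1)(z+a')\Pi(z)}$$
has simple poles at $1,t_0,\dots,t_N$ and no others. Its residue at $1$ is $1$. Let $-c_l$ be its residue at $t_l$. Since $T(z)=O(|z|^{-2})$ at infinity, $\sum_lc_l=1$. The two estimates above give $|c_l|\le M$.

For $w=\zeta^{-1}(z)$, we have $1/w=1/W+(1-1/W)/z$. Hence
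$$|\phi_w(y)|\le\sqrt{1+W/|z|}\;\phi_W(y)\qquad(\operatorname{Re}z\ge0,\ z\ne0).$$
Apply the residue theorem to $T(z)\phi_{\zeta^{-1}(z)}(y)$ on a right half-disc indented at zero. By the last bound, the contributions of both arcs vanish in the limit. Since $|\Pi|=1$ on the imaginary axis,
$$\Big|\phi_1-\sum_lc_l\phi_{w_l}\Big|\le\frac{(1+a')e^{-L\omega'}}{2\pi}\,\phi_W\int_{\mathbb R}\frac{1+\sqrt{W/|s|}}{1+s^2}\,ds.$$
The integral equals $\pi(1+\sqrt{2W})$, which proves the claim. □

#### Proof of Proposition 2

Apply Lemma 2 with the smallest $N$ for which $e^L\ge\sqrt m(\log m)^6$. Since $b'/a'$ is fixed, $N=O(\log m)$ and $e^L\le C\sqrt m(\log m)^6$. Also, $\psi\le\Gamma$ implies $\gamma\to0$.

*The signals.* Put $d=K/((N+1)M)$, and let $d_l$ be $dc_l$ rounded toward zero. Then $\sum_l|d_l|\le K$. Write $d_l^\pm$ for the positive and negative parts of $d_l$.

Give both signals $K$ entries with $v_j=b-1$. For each $l$, give $x^0$ a further $d_l^-$ entries with $v_j=w_l-1$, and give $x^1$ a further $d_l^+$ such entries. Both signals belong to $\mathcal X$ and have at least $K$ entries of largest magnitude.

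Their sparsities differ by $\sum_ld_l\ge d-N-1$, and
$$d\ge cK\,m^{-(1-\omega')/2}(\log m)^{-7}.$$
By (5), $N=o(d)$, so the gap is as claimed.

For $1\le w\le W$, we have $\phi_w\le\sqrt W\phi_W$. Combining this with Lemma 2 gives
$$\Big|\sum_ld_l(\phi_{w_l}-\phi_1)\Big|\le\Xi\,\phi_W,\qquad\Xi=\sqrt W\,(a'Ke^{-L}+N+1).\tag{10}$$

*A Poisson interpolation.* For $0\le\theta\le1$, let $S_*$ and $S_0,\dots,S_N$ be independent Poisson variables with means $\psi$ and $\gamma(d_l^-+\theta d_l)$, respectively. Put
$$V_\theta=(b-1)S_*+\sum_l(w_l-1)S_l,\qquad g_\theta=\mathbb E\phi_{1+V_\theta}.$$
By (1) and (3), $H^2(f_{x^i},g_i)\le2(N+2)\gamma^2$ for $i=0,1$.

Differentiating the Poisson probabilities gives
$$\partial_\theta g_\theta=\gamma\,\mathbb E\sum_ld_l(\phi_{w_l+V_\theta}-\phi_{1+V_\theta}).$$
Convolving (10) with $\mathcal N(0,V_\theta)$ therefore yields $|\partial_\theta g_\theta|\le\gamma\,\Xi\,\mathbb E\phi_{W+V_\theta}$.

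Replacing $1$ by $W$ amounts to increasing $S_*$ by $r$. With $J=\psi^{-r}S_*(S_*-1)\cdots(S_*-r+1)$, we thus have
$$\mathbb E\phi_{W+V_\theta}=\mathbb E[J\phi_{1+V_\theta}].$$
By the Cauchy–Schwarz inequality,
$$\int\frac{(\mathbb E\phi_{W+V_\theta})^2}{g_\theta}\le\mathbb EJ^2=\sum_{j=0}^r\binom rj^2\frac{j!}{\psi^j}\le(1+r/\psi)^r.$$

Integrating $\|\partial_\theta\sqrt{g_\theta}\|_2$ over $\theta$ gives $H(g_0,g_1)\le\frac12\gamma\,\Xi\,(1+r/\psi)^{r/2}$. Altogether,
$$\sqrt m\,H(f_{x^0},f_{x^1})\le C\sqrt m\,\Gamma\,(e^{-L}+N/K).$$
This tends to zero by (5) and the choice of $L$. □

#### Proof of Theorem 1

*Upper bound.* Let the true noise variance be $\sigma^2\le1$, and put $\gamma'=\gamma/(1-\gamma)$. Then
$$\log\Phi(u)=-\sigma^2u+k\log(1-\gamma)+\sum_{j\in\operatorname{supp}(x)}\log(1+\gamma'e^{-uv_j}).$$
Using $F(1)=1$, $F'(1)=0$ and $|\log(1+z)-z|\le z^2$ for $z\ge0$, we obtain
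$$\int_0^\infty h(u)e^{-u}\log\Phi(u)\,du=k\log(1-\gamma)+\gamma'\sum_{j\in\operatorname{supp}(x)}F(1+v_j)+O(k\gamma^2\|h\|_2).$$

Both $\Phi(u)$ and $\tilde\Phi(u)$ lie in $[(1-\gamma)^{2K}e^{-u},1]$, and $(1-\gamma)^{2K}\ge c$. Also, $\mathbb E|\tilde\Phi(u)-\Phi(u)|\le m^{-1/2}$. Hence
$$e^{-u}\,\mathbb E|\log\tilde\Phi(u)-\log\Phi(u)|\le C\min\{m^{-1/2},(1+u)e^{-u}\}.$$
The right side has $L^2$ norm $O(\sqrt{\log m/m})$. Dividing by $k|\log(1-\gamma)|\ge k\gamma\ge\psi$ gives
$$\mathbb E\frac{|\hat k-k|}k\le C\sup_{[a,b]}|F|+C\|h\|_2\left(\gamma+\sqrt{\frac{\log m}m}\right).$$
By (5), $\gamma\le\psi m^{-1/2}$. Proposition 1 with $L=\frac12\log m$ bounds the whole expression by $C(\log m)^5m^{-\alpha}$.

*Lower bound.* Let $D<\infty$. Apply Proposition 2 with a fixed $r\ge2$ and $b'=\zeta(b)$, so that $a'$, $b'$ and $\Gamma$ are constants. By (6),
$$\mathcal R\ge m^{-(1-\omega(a',b'))/2-o(1)}.$$
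As $r\to\infty$, we have $(a',b')\to(a,b)$, and continuity of $\omega$ gives the result.

For $D=\infty$, restrict to the subclasses with finite $D$, and use
$$\lim_{b\to\infty}\omega(a,b)=\omega(a,\infty)=\frac2\pi\arcsin\frac1a.\qquad\square$$

### Proof of Theorem 2

#### Part a)

Put $a_0=300\tau_m$, so that $a\ge a_0$ and $\psi\ge c/a_0$. Let $Y=2\sqrt{\log a_0}$ and $\beta=Y/20$.

On $L^2(\mathbb R)$, let $\mathsf P$ be multiplication by $\mathbf 1_{[-Y,Y]}$. Let $\mathsf Q$ be the projection onto angular frequencies in $[-\beta,\beta]$. The operator $\mathsf{PQP}$ has norm $\nu(\beta Y)<1$. Define
$$\chi=(\mathrm{Id}-\mathsf{PQP})^{-1}\mathbf 1_{[-Y,Y]},\qquad g=(\mathrm{Id}-\mathsf Q)\chi.$$
Then $\mathsf P\chi=\chi$ and $\mathsf Qg=0$, and $g=1$ on $[-Y,Y]$. By (2), for large $m$,
$$\|g\|_2^2=\langle\mathbf 1_{[-Y,Y]},\chi\rangle\le\frac{2Y}{1-\nu(\beta Y)}\le CYa_0^{2/5}\le\sqrt{a_0}.$$

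Since $e^{-Y^2/2}=a_0^{-2}$, it follows that
$$\int(g-1)^2\phi_1\le Ca_0^{-3/2},\qquad\sup_{w\ge a_0}\int(g-1)^2\phi_w\le C.\tag{11}$$
For $w\ge a_0$, Plancherel's identity gives
$$|\langle g,\phi_w\rangle|\le\|g\|_2\,e^{-w\beta^2/2}\le a_0^{1/4}e^{-a_0\log a_0/200}\le1/m,\tag{12}$$
because $a_0\log a_0/200\sim\frac32\log m$.

Let $p_0=(1-\gamma)^k$. By (3), $f_x$ is the sum of $p_0\phi_1$ and a mixture of densities $\phi_w$ with $w\ge a_0$. This mixture has total weight $1-p_0\le2\psi$. Put
$$\hat p=\frac1{m\langle g,\phi_1\rangle}\sum_ig(y_i).$$
By (11), $\langle g,\phi_1\rangle\to1$ and $\operatorname{Var}\hat p\le C\psi/m$. By (12), the bias of $\hat p$ as an estimator of $p_0$ is $O(1/m)$.

Project $\hat p$ onto $[(1-\gamma)^{2K},1]$, which is bounded away from zero. Then set $\hat k=\log\hat p/\log(1-\gamma)$. Its MRE is at most $C\sqrt{\psi/m}/\psi$, as required.

#### Part b)

The upper bound follows from part a). For the lower bound, we may shrink the class and assume $D\le2$. Let $C_1$ be a large constant, chosen in Case 2.

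*Case 1: $\psi\le C_1\rho/\tau_m$.* Let $x^0$ and $x^1$ have $K$ and $K+d$ non-zero entries, all equal to $\lambda$, where
$$d=\lfloor K\min\{1,(m\psi)^{-1/2}\}\rfloor.$$
Poisson laws satisfy $H(\mathrm{Poi}(s),\mathrm{Poi}(t))\le|\sqrt s-\sqrt t|$. Together with (1), this gives
$$\sqrt m\,H(f_{x^0},f_{x^1})\le3\gamma\sqrt m+\frac{d\sqrt{m\psi}}{2K}\le\frac12+o(1).$$
Thus the pair is hard. Since $d\to\infty$, (6) yields
$$\mathcal R\ge c\min\{1,(m\psi)^{-1/2}\}.\tag{13}$$

*Case 2: $C_1\rho/\tau_m\le\psi\le(\log m)^3$.* Here $a\le2\tau_m/C_1$ for large $m$. Apply Proposition 2 with $r=1$ and $b'=2a'$. In this case,
$$W=b\le4a,\qquad a'=\frac{D^2}{D^2-1}\,a\ge\frac43,\qquad\Gamma=a'\sqrt{W\psi(1+\psi)}\le(\log m)^5.$$

In (7) for the interval $[a',2a']$, the numerator is at least $1/a'$ and the denominator is at most $\pi/\sqrt3<2$. Hence $\omega(a',b')\ge1/(2a')$.

Choose $C_1$, depending only on $D$, so that this is at least $16/\tau_m$. Then $m^{\omega(a',b')/2}\ge(\log m)^8$, and (6) gives
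$$\mathcal R\ge c\log m/\sqrt m.\tag{14}$$

*Case 3: $\psi\ge(\log m)^3$.* Fix an integer $p$ with $1+1/p\le D^2$. Let $x^0$ have $K$ non-zero entries, all of squared magnitude $(1+1/p)\lambda^2$. A *swap* replaces $p$ of these entries by $p+1$ entries of magnitude $\lambda$.

Let $V'$ and $V''$ be the contributions of the old and new entries to $V$. They have the same mean, and both are at most $(p+1)\rho/\psi\le1/2$. Each is non-zero with probability at most $(p+1)\gamma$.

A Gaussian integral gives $\int\phi_{1+s}\phi_{1+t}/\phi_1=(1-st)^{-1/2}$ for $s,t\in[0,1/2]$. Expanding in powers of $st$, we find
$$\int\frac{(\mathbb E\phi_{1+V'}-\mathbb E\phi_{1+V''})^2}{\phi_1}=\sum_{j\ge2}\binom{2j}j4^{-j}\big(\mathbb E(V')^j-\mathbb E(V'')^j\big)^2\le C\gamma^2(\rho/\psi)^4.$$
Moreover, $\mathbb E\phi_{1+V'}\ge\sqrt{2/3}\,\phi_1$, and convolution with the contribution of the other entries cannot increase $H$. One swap therefore moves $f_x$ by at most
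$$C\gamma(\rho/\psi)^2\le C/(K\log m)$$
in Hellinger distance.

Perform $d=\lfloor cK\log m/\sqrt m\rfloor=o(K)$ swaps, with $c$ small. By the triangle inequality, the result forms a hard pair with $x^0$. Hence (14) holds again.

The bound (13) is at least $c\sqrt{\tau_m/(\rho m)}$ throughout Case 1, and (14) has strictly larger order. This proves the lower bound. It also shows that a density attaining the optimal order must eventually fall in Case 1, where (13) forces $\psi=\Omega(\rho/\tau_m)$. □

Corollary 1 follows from part a) when $\rho=\Omega(\tau_m)$. Otherwise, apply part b) along a subsequence on which $\rho/\tau_m\to0$.

### Proof of Theorem 3

We show that a random permutation of the signal makes $A$ and $y$ asymptotically independent. The main estimate concerns one row and is uniform in $\gamma$.

**Lemma 3** *Let $x$ have at most $2K$ non-zero entries, at least $K/2$ of which have the largest magnitude. Suppose that $\|x\|_\infty^2\le\kappa/K$. For $J\subseteq\operatorname{supp}(x)$, write $y_1=\xi+Z$ with $\xi=\sum_{j\in J}A_{1j}x_j$, and let $f_x^J$ be the density of $Z$. Then, for every $\gamma\in(0,1]$,*
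$$\mathbb E\sqrt{f_x^J(Z)/f_x(y_1)}\le\exp\big(C(1+\kappa)^{4/3}|J|/K\big),$$
*where $C$ is absolute.*

*Proof* Drop the subscript $x$. Put $V_J=\sum_{j\in J}B_jv_j$ and $s=\mathbb EV_J\le\kappa|J|/K$. We split the expectation according to the size of $V_J$.

*The event $V_J\le1$.* For $w\ge1$ and $t\ge0$, we have $\phi_{w+t}\ge e^{-t/2}\phi_w$. Jensen's inequality then gives $f\ge e^{-s/2}f^J$.

The density $f^J$ is a mixture of densities $\phi_w$ with $w\ge1$. By joint convexity of $(p,p')\mapsto p^{3/2}p'^{-1/2}$, for every real $u$,
$$\int f^J(z)^{3/2}f^J(z+u)^{-1/2}\,dz\le\sup_{w\ge1}e^{3u^2/(8w)}=e^{3u^2/8}.$$
The variable $Z$ is independent of $(\xi,V_J)$. On the present event,
$$\mathbb E[e^{3\xi^2/8}\mid V_J]=(1-3V_J/4)^{-1/2}\le1+V_J.$$
This event therefore contributes at most $e^{s/4}(1+s)$.

*The event $V_J>1$.* Its indicator is at most $\min\{1,\kappa/\psi\}\sum_{j\in J}B_j$. Since $f^J\le1$, it suffices to bound $\mathbb E[B_jf(y_1)^{-1/2}]$.

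The density $f$ is even and decreases on $(0,\infty)$. Hence $\varphi(V):=\mathbb E[f(y_1)^{-1/2}\mid V]$ is non-decreasing in $V$. Let $i\ne j$ index an entry of largest magnitude, and let $\bar V$ be $V$ without the terms $i$ and $j$. Then
$$\mathbb E[(B_i-B_j)\varphi(V)]=\gamma(1-\gamma)\,\mathbb E[\varphi(\bar V+v_i)-\varphi(\bar V+v_j)]\ge0.$$

Put $S=\sum_{i\in\operatorname{supp}(x)}B_i$. Averaging over the entries of largest magnitude and applying Hölder's inequality gives
$$\mathbb E[B_jf(y_1)^{-1/2}]\le\frac2K\,\mathbb E[Sf(y_1)^{-1/2}]\le\frac2K(\mathbb ES^6)^{1/6}\Big(\int f^{2/5}\Big)^{5/6}.$$
The variable $S$ is binomial with mean at most $2\psi$, so $(\mathbb ES^6)^{1/6}\le C(1+\psi)$. By Hölder's inequality again,
$$\int f^{2/5}\le\Big(\int(1+y^2)f\Big)^{2/5}\Big(\int(1+y^2)^{-2/3}\Big)^{3/5}\le C(1+\kappa)^{2/5}.$$

Finally, $\min\{1,\kappa/\psi\}(1+\psi)\le1+\kappa$. This event therefore contributes at most $C(1+\kappa)^{4/3}|J|/K$. Adding the two contributions proves the lemma. □

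We now prove the theorem. The upper bounds carry over because $\mathcal R_A\le\mathcal R$. Each lower bound came from hard pairs in a subclass with fixed finite $D$. Lemma 3 applies to their members with $\kappa=D^2\rho$.

Let $x$ be such a member, with sparsity $k$, and let $X$ be a uniformly random permutation of its coordinates. Let $P$ be the law of $(A,AX+\eta)$, and let $Q$ be the product of its two marginals. Then
$$\Lambda:=\frac{dP}{dQ}=\mathbb E_X\Lambda_X,\qquad\Lambda_x=\prod_{i=1}^m\frac{\phi_1(y_i-(Ax)_i)}{f_x(y_i)}.$$

For $J\subseteq\operatorname{supp}(x)$, let $\pi_J$ be the probability that $\operatorname{supp}(X)\cap\operatorname{supp}(x)=J$. Then $\pi_J\le(k/n)^{|J|}$. Let $\Lambda^J$ be the average of $\Lambda_X$ given this event. By symmetry and subadditivity of the square root,
$$\mathbb E_Q\Lambda^{3/2}=\mathbb E_Q[\Lambda_x\sqrt\Lambda]\le\sum_J\sqrt{\pi_J}\;\mathbb E_Q[\Lambda_x\sqrt{\Lambda^J}].\tag{15}$$

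Fix $J$, and condition on $y$ and on the columns $A_J$. Under $Q$, the variables $\Lambda_x$ and $\Lambda^J$ are then independent, since they depend on disjoint sets of the remaining columns. For a permutation $x'$ of $x$ whose support contains $J$, put
$$\ell_{x'}=\mathbb E_Q[\Lambda_{x'}\mid y,A_J]=\prod_{i=1}^m\frac{f_{x'}^J(y_i-(A_Jx'_J)_i)}{f_x(y_i)}.$$
The conditional mean $\bar\ell$ of $\Lambda^J$ is an average of such variables. The inequalities of Jensen, Hölder and Minkowski give, with norms taken under $Q$,
$$\mathbb E_Q[\Lambda_x\sqrt{\Lambda^J}]\le\|\ell_x\|_{3/2}\,\|\bar\ell\|_{3/2}^{1/2}\le\max_{x'}\mathbb E_Q\ell_{x'}^{3/2}.$$

Since the rows are independent, $\mathbb E_Q\ell_{x'}^{3/2}$ is the $m$th power of the expectation in Lemma 3. Substituting in (15) yields
$$\mathbb E_Q\Lambda^{3/2}\le\Big(1+\sqrt{k/n}\;e^{C(1+\kappa)^{4/3}m/K}\Big)^k\le\exp\big(k^{3/2}n^{-1/2+o(1)}\big)\longrightarrow1.$$
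Because $\mathbb E_Q\Lambda=1$,
$$\mathbb E_Q\Lambda^{3/2}-1=\mathbb E_Q\big[(\sqrt\Lambda-1)^2(\sqrt\Lambda+\tfrac12)\big]\ge\tfrac12H^2(P,Q).$$
Hence $H(P,Q)\to0$, uniformly in $\gamma$.

The two randomly permuted members of a hard pair therefore give laws of $(A,y)$ within $3/4+o(1)$ in total variation. Le Cam's bound becomes $\mathcal R_A\ge(1-o(1))\,d/(16K)$, and all the lower bounds follow. □

## Abbreviations

MRE: Mean relative error; SNR: Signal-to-noise ratio
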